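\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\intercal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Kspec}{\hat K^{\mathrm{spec}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of consistency for estimating\\ the number of clusters of a Block Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

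\begin{abstract}
Van Vuren, Cronk and Sanders showed that a spectral algorithm finds the number of clusters of a Block Markov Chain on $n$ states from a trajectory of length $\omega(n)$.
Their proof depends on a sharp spectral norm bound for the trimmed matrix of transition counts, which they obtain by modifying an earlier argument of Kahn--Szemer\'edi type.
We give a short, self-contained proof of their theorem, for the same algorithm and the same range of thresholds.
The norm bound follows from one tail inequality, one union bound, and an integral over the level sets of two test vectors.
No mixing times are needed, and there is no analysis of light and heavy pairs.
The passage from the norm bound to consistency is also shortened: it uses neither the rank of the transition matrix nor a gap between singular values.
\end{abstract}

\noindent
\textbf{Keywords:} Block Markov Chains, number of clusters, sparse random matrices, spectral norms.\\
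\textbf{MSC2020:} 62H30, 60J10, 60B20.

\section{Introduction}

The analysis of a spectral clustering method usually has two parts.
One shows that a data matrix is close in spectral norm to a matrix with block structure, and then one shows that the algorithm can read off the blocks.
For sparse data the first part takes most of the work, because general matrix concentration inequalities lose logarithmic factors that may exceed the signal.

This paper simplifies both parts for Block Markov Chains (BMCs).
In such a chain the $n$ states fall into $K$ clusters.
At each step the next cluster is drawn according to a $K\times K$ stochastic matrix, and the next state is drawn uniformly from that cluster.
We observe $X_0,\dots,X_{\ell_n}$ and want to find $K$.

\subsection{Main results}

Van Vuren, Cronk and Sanders \cite{VCS} proposed an estimator $\hat K$ that trims the matrix of transition counts, embeds the states using its large singular values, and counts dense balls in the embedding.
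Their main theorem \cite[Theorem 3.3]{VCS} says that $\hat K=K$ with high probability if the clusters are distinguishable and $\ell_n/n\to\infty$, however slowly.
We restate it as Theorem~\ref{thm:main} and give a new proof.
The proof covers cluster transition matrices that have zero entries, deficient rank or a nontrivial period, and it allows any initial distribution.
It uses only textbook probability and linear algebra.

The main step is a direct proof that the trimmed count matrix lies within $O(\sqrt{\ell_n/n})$ of a block matrix (Theorem~\ref{thm:norm}).
It starts from the identity
\begin{equation}\label{eq:identity}
 ab=\int_0^\infty\bigl((a-\theta)_+\one\{b>\theta\}+\one\{a>\theta\}(b-\theta)_+\bigr)\,d\theta,
 \qquad a,b\ge0,
\end{equation}
which holds because the integrand is minus the derivative of $(a-\theta)_+(b-\theta)_+$.
By \eqref{eq:identity}, a bilinear form is controlled by its values on pairs consisting of one vector and one indicator vector.
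A single inequality bounds all these values (Lemma~\ref{lem:uniform}), and three elementary integrals then give the norm bound (Lemma~\ref{lem:integrate}).

The two companion results of \cite{VCS}, on rank estimation and on misclassified states, each follow in one further paragraph (Proposition~\ref{prop:rank} and Theorem~\ref{thm:error}).

\subsection{Overview of related literature}

\paragraph{Clustering in BMCs.}
Sanders, Prouti\`ere and Yun \cite{SPY} studied cluster recovery for known $K$, using a norm bound with an extra factor $\sqrt{\ln(\ell_n/n)}$.
Sanders and Senen-Cerda \cite{SSC} removed that factor when the cluster transition matrix is positive and has full rank.
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \cite{VCS}, which reworks parts of \cite{SSC} to drop these two conditions and relies on the rest.
Van Werde and Sanders \cite{VWS} find the limiting constant in the norm bound, but for longer trajectories than Theorem~\ref{thm:main} must cover.

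We borrow several ideas from this line of work.
The description of a BMC as a hidden Markov model with uniform emissions is noted in \cite{VCS}.
Transitions are split by the parity of time in \cite{SSC,VCS}.
The analysis of greedy ball selection through cluster ``cores'' comes from \cite{YP,SPY,VCS}.
Projecting cluster means on an empirical singular subspace is a standard device in spectral clustering; see for example \cite{KK}.

\paragraph{Norms of sparse random matrices.}
The method behind \cite{SPY,SSC,VCS} is due to Kahn and Szemer\'edi \cite{FKS}, and was applied to trimmed random graphs by Feige and Ofek \cite{FO}.
It divides pairs of coordinates into light and heavy ones.
The light pairs are handled by a net, and the heavy pairs by a discrepancy property and a case analysis over pairs of dyadic scales.
Recent developments of this method include the joint treatment of the heavy terms by Zhou and Zhu \cite{ZZ}, and Tikhomirov's entropy bounds for level sets \cite{Tik}.
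From \cite{FKS,FO} we keep two ideas: a set of size $m$ costs $m\ln(en/m)$ in a union bound, and coordinates of very different sizes are handled by the degree bound.

Le, Levina and Vershynin \cite{LLV} gave a different proof for independent edges, using Grothendieck--Pietsch factorization and an iterative decomposition of the graph.
Like Lemma~\ref{lem:uniform}, their estimates are uniform over blocks and improve as the block shrinks.
We need neither the factorization nor the iteration.

\paragraph{From discrepancy to spectral norms.}
The closest relative of Lemma~\ref{lem:integrate} is the lemma of Bilu and Linial \cite[Lemma 3.3]{BL}.
It bounds a spectral norm using row sums and tests on pairs of indicator vectors, with a logarithmic loss that cannot be avoided in general.
Section~\ref{sec:discussion} explains why that loss does not occur here.

\section{Preliminaries}

\subsection{Block Markov Chains (BMCs)}

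Fix $K$ and a stochastic matrix $p\in\R^{K\times K}$.
For each $n$, let $\sigma:[n]\to[K]$ define nonempty clusters $\cV_k=\sigma^{-1}(k)$, and suppose that $|\cV_k|/n\to\alpha_k$.
The BMC $(X_t)_{t\ge0}$ is the Markov chain on $[n]$ with transition probabilities
\begin{equation}\label{eq:model}
 P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\cV_{\sigma(y)}|}.
\end{equation}
The law of $X_0$ is arbitrary.
The assumptions are those of \cite{VCS}.

\begin{assumption}\label{asm:1}
Every $\alpha_k$ is positive.
\end{assumption}

\begin{assumption}\label{asm:2}
The matrix $p$ is irreducible.
\end{assumption}

Let $\pi$ be the stationary distribution of $p$; its entries are positive.
The clusters are distinguishable when the following quantity from \cite{SPY} is positive:
\begin{equation}\label{eq:I}
 I(\alpha,p)=\min_{i\ne j}\Biggl\{\sum_{k=1}^K\frac1{\alpha_i}\Bigl(\pi_ip_{i,k}\ln\frac{p_{i,k}}{p_{j,k}}+\pi_kp_{k,i}\ln\frac{p_{k,i}\alpha_j}{p_{k,j}\alpha_i}\Bigr)+\frac{\pi_j}{\alpha_j}-\frac{\pi_i}{\alpha_i}\Biggr\}.
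\end{equation}
A logarithmic term with coefficient zero is read as zero, and $a\ln(b/0)=\infty$ for $a,b>0$.

\subsection{Asymptotic notation}

We usually omit the subscript $n$, and write
\[
 d=\frac{\ell}{n},\qquad \kappa=\frac{n}{\min_k|\cV_k|},\qquad D=\kappa^2d .
\]
Under Assumption~\ref{asm:1}, $\kappa$ is bounded.
An event holds with high probability if its probability tends to one as $n\to\infty$, and $O_{\Prob}$ and $o_{\Prob}$ have their usual meanings.
The singular values of a matrix $B$ are $s_1(B)\ge s_2(B)\ge\cdots$, its spectral norm is $\norm{B}$, and its Frobenius norm is $\norm{B}_{\mathrm F}$.
We use Weyl's inequality $|s_i(B)-s_i(B')|\le\norm{B-B'}$.
The indicator vector of a set $T$ is $\one_T$.

\subsection{The path of clusters}\label{sec:path}

Put $Y_t=\sigma(X_t)$ and $Y=(Y_0,\dots,Y_\ell)$.
Multiplying \eqref{eq:model} along a path shows two things.
First, $Y$ is a Markov chain with transition matrix $p$.
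Second, given $Y$, the states $X_0,\dots,X_\ell$ are independent, and $X_t$ is uniform on $\cV_{Y_t}$ for $t\ge1$.

Let $L_{k,l}$ be the number of $t<\ell$ with $(Y_t,Y_{t+1})=(k,l)$.
We compare the data with the block matrix
\begin{equation}\label{eq:M}
 M_{x,y}=\frac{L_{\sigma(x),\sigma(y)}}{|\cV_{\sigma(x)}|\,|\cV_{\sigma(y)}|},
 \qquad\text{which satisfies}\qquad 0\le M_{x,y}\le\frac Dn,\quad \rank(M)\le K.
\end{equation}
The only fact we need about $Y$ is the classical estimate
\begin{equation}\label{eq:lln}
 L_{k,l}/\ell=\pi_kp_{k,l}+O_{\Prob}(\ell^{-1/2}),
\end{equation}
valid under Assumption~\ref{asm:2}.
For Theorem~\ref{thm:main}, an error $o_{\Prob}(1)$ suffices.

To verify \eqref{eq:lln}, note that $(Y_t,Y_{t+1})$ is an irreducible chain on $\{(k,l):p_{k,l}>0\}$ with stationary law $(\pi_kp_{k,l})$.
Its transition matrix $Q$ does not depend on $n$.
Only constants are fixed by $Q$, so by counting dimensions every function of stationary mean zero has the form $f-Qf$.
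The sum of such a function along the path is a martingale with bounded increments plus a bounded term, and so has second moment $O(\ell)$.
Apply this to the centered indicator of $(k,l)$.

\section{The algorithm}

We recall the three steps of the algorithm in \cite{VCS}, each with its guarantee.
Ties may be broken in any way.
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Step 1: Trimming and thresholding}

Let $\hat N_{x,y}$ be the number of $t<\ell$ with $(X_t,X_{t+1})=(x,y)$.
Let $\Gamma$ consist of the $\lfloor ne^{-d}\rfloor$ states $y$ with the largest column sums $\sum_x\hat N_{x,y}$.
For a matrix $B$, write $B_\Gamma$ for the result of replacing the rows and columns indexed by $\Gamma$ by zeros.
Given a threshold $\gamma$, set
\[
 \Kspec=|\{i:s_i(\hat N_\Gamma)\ge\gamma\}|.
\]

\subsubsection{Consistency result}

\begin{proposition}[{\cite[Proposition 3.1]{VCS}}]\label{prop:rank}
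Suppose that Assumptions~\ref{asm:1} and~\ref{asm:2} hold, that $d\to\infty$, and that $\omega(\sqrt d)=\gamma=o(d)$.
Then $\Kspec=\rank(p)$ with high probability.
\end{proposition}

\subsection{Step 2: Counting dense neighborhoods}

Put $r=\Kspec$.
Let the columns of $U,V\in\R^{n\times r}$ be the first $r$ left and right singular vectors of $\hat N_\Gamma$, and let $\Sigma$ be the diagonal matrix of the corresponding singular values.
State $x$ is represented by row $x$ of
\begin{equation}\label{eq:embedding}
 \hat X=[U\Sigma,\;V\Sigma]=[\hat N_\Gamma V,\;\hat N_\Gamma^\tr U].
\end{equation}
Given a radius $h$, its neighborhood is $\cN_x=\{y:\norm{\hat X_{x,\cdot}-\hat X_{y,\cdot}}_2\le h\}$.

The algorithm now proceeds in rounds, starting with all states uncovered.
In round $k$ it selects a state $z_k\in[n]$ whose neighborhood contains the most uncovered states, and calls the set of these states $\hat\cV_k$.
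If $|\hat\cV_k|$ is at least a threshold $\rho$, then the round is accepted and the states in $\hat\cV_k$ become covered.
Otherwise the algorithm stops and returns $\hat K=k-1$.

\subsubsection{Consistency result}

\begin{theorem}[{\cite[Theorem 3.3]{VCS}}]\label{thm:main}
Suppose that Assumptions~\ref{asm:1} and~\ref{asm:2} hold, that $I(\alpha,p)>0$, and that $d=\ell/n\to\infty$.
If
\begin{equation}\label{eq:thresholds}
 \omega(\sqrt d)=\gamma=o(d),\qquad \omega(d)=nh^2=o(d^2),\qquad \omega(d/h^2)=\rho=o(n),
\end{equation}
then $\hat K=K$ with high probability.
\end{theorem}

\subsection{(Optional) Step 3: Completing the clustering}

Each state $x$ that is still uncovered joins the set $\hat\cV_k$, $k\le\hat K$, for which $\norm{\hat X_{x,\cdot}-\hat X_{z_k,\cdot}}_2$ is smallest.

\subsubsection{Fraction of misclassified states}

\begin{theorem}[{\cite[Theorem 3.4]{VCS}}]\label{thm:error}
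Under the hypotheses of Theorem~\ref{thm:main}, and after a suitable relabeling of the clusters, the fraction of misclassified states is $O_{\Prob}(n/\ell)$.
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

\subsubsection{What has been removed}

The proof in \cite{VCS}, together with the parts of \cite{SSC} on which it relies, controls the dependence in the trajectory through mixing times and the concentration inequalities of \cite{Paulin}.
Here we condition on $Y$ and center at $M$, so that only independent variables remain.
The light pairs, the two-case discrepancy property and the summation over heavy pairs are together replaced by Lemmas~\ref{lem:uniform} and~\ref{lem:integrate}.

After the norm bound, \cite{VCS} identifies $\Kspec$ with $\rank(p)$ and transfers the problem to a low-rank approximation of $\hat N_\Gamma$.
We instead substitute $M$ for $\hat N_\Gamma$ in \eqref{eq:embedding}, keeping $U$ and $V$.
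Thus our proof of Theorem~\ref{thm:main} does not use Proposition~\ref{prop:rank}.
Finally, the greedy rounds are handled by one invariant, without ordering the clusters by size.

\subsubsection{Why no logarithm is lost}

If both test vectors are cut into dyadic level sets, as in \cite{BL}, then each level of one vector interacts with about $\ln d$ levels of the other before the degree bound takes over.
In \eqref{eq:identity}, the factor $(a-\theta)_+$ keeps all those levels together.
This requires a bound for arbitrary vectors on a set of size $m$, not just for indicators.
The extra cost is a net of size $5^m$, which is absorbed by the cost $(en/m)^m$ of choosing the set.

\appendix
\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:main} is proved in three stages: a norm bound (Theorem~\ref{thm:norm}), a description of the embedding (Lemma~\ref{lem:embedding}), and an induction over the rounds (Section~\ref{sec:greedy}).

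\subsection{Analyzing Step 1}

The following takes the place of \cite[Theorem 3]{SSC} and \cite[Theorem A.1]{VCS}.

\begin{theorem}\label{thm:norm}
There is an absolute constant $C_0$ such that, for every BMC and every $\ell\ge n$,
\[
 \Prob\bigl[\norm{\hat N_\Gamma-M}\le C_0\kappa^2\sqrt d\,\bigr]\ge1-\frac2n-e^{-d}.
\]
\end{theorem}

Until this theorem is proved, all probabilities and expectations are conditional on $Y$.
We may also suppose that $X_0$ is uniform on $\cV_{Y_0}$.
Indeed, resampling $X_0$ in this way changes neither $M$ nor the column sums of $\hat N$.
We can therefore keep $\Gamma$, and $\hat N_\Gamma$ changes by at most $2$ in norm.
By Section~\ref{sec:path} we now have $\Ex\hat N=M$.
Put $E=\hat N-M$.

\subsubsection{A tail inequality}

We use a crude form of Bennett's inequality \cite{Bennett}.

\begin{lemma}\label{lem:tail}
Let $F\in[-1,1]^{n\times n}$ be fixed, with $\sum_{x,y}F_{x,y}^2M_{x,y}\le\nu$.
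For all $\lambda,a\ge0$,
\[
 \Prob\Bigl[\sum_{x,y}F_{x,y}E_{x,y}\ge a\Bigr]\le\exp\Bigl(\frac{e^\lambda\nu-\lambda a}{2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi_t=F_{X_t,X_{t+1}}$ for $0\le t<\ell$.
The sum in question is $\sum_t(\xi_t-\Ex\xi_t)$, and $\sum_t\Ex\xi_t^2\le\nu$.
As $|\xi_t|\le1$, the power series gives $e^{\lambda\xi_t}\le1+\lambda\xi_t+e^\lambda\xi_t^2$.
Hence
\[
 \Ex e^{\lambda(\xi_t-\Ex\xi_t)}\le\exp(e^\lambda\Ex\xi_t^2).
\]
Write the sum as $Z_0+Z_1$, according to the parity of $t$.
Each of $Z_0$ and $Z_1$ has independent terms, so by Cauchy--Schwarz,
\[
 \Ex e^{\lambda(Z_0+Z_1)/2}\le\bigl(\Ex e^{\lambda Z_0}\,\Ex e^{\lambda Z_1}\bigr)^{1/2}\le\exp(e^\lambda\nu/2).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Testing against a vector and a set}

\begin{lemma}\label{lem:uniform}
With probability at least $1-2/n$, the following holds for both $B=E$ and $B=E^\tr$, for all $T\subseteq S\subseteq[n]$, and for all $w\in\R^n$ supported on $S$:
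\begin{equation}\label{eq:uniform}
 |w^\tr B\one_T|\le48\Bigl(|S|\,\norm{w}_\infty+\sqrt D\,|S|^{3/4}n^{-1/4}\norm{w}_2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $B$, $S$ and $T$, with $m=|S|\ge1$.
The right-hand side of \eqref{eq:uniform} equals $48m\norm{w}_*$ for the norm
\[
 \norm{w}_*=\norm{w}_\infty+\sqrt D\,(mn)^{-1/4}\norm{w}_2
\]
on $\R^S$.
A maximal $1/2$-separated subset of the unit ball of this norm is a $1/2$-net, and by comparing volumes it has at most $5^m$ points.
The norm of a linear functional is at most twice its maximum on this net.
It therefore suffices that $w^\tr B\one_T\le24m$ for every $w$ in the net.

For such $w$, let $F$ be $w\one_T^\tr$ or its transpose, according to $B$.
Its entries lie in $[-1,1]$, and by \eqref{eq:M},
\[
 \sum_{x,y}F_{x,y}^2M_{x,y}\le\frac Dn\,m\,\norm{w}_2^2\le m\sqrt{m/n}.
\]
Apply Lemma~\ref{lem:tail} with $\nu=m\sqrt{m/n}$ and $\lambda=\frac12\ln(en/m)$.
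Since $e^\lambda\nu\le2m$, we get
\[
 \Prob[w^\tr B\one_T\ge24m]\le e^m\Bigl(\frac m{en}\Bigr)^{6m}\le\Bigl(\frac m{en}\Bigr)^{5m}.
\]
For given $m$, the number of choices of $B$, $S$, $T$ and a net point is at most $2\binom nm2^m5^m\le2(en/m)^{4m}$.
The total failure probability is thus at most
\[
 2\sum_{m=1}^n\Bigl(\frac m{en}\Bigr)^m\le\frac2n\sum_{m\ge1}me^{-m}\le\frac2n.\qedhere
\]
\end{proof}

\subsubsection{Integrating over level sets}

The next lemma is deterministic, so it does not matter that $\Gamma$ depends on $E$.

\begin{lemma}\label{lem:integrate}
Suppose that the conclusion of Lemma~\ref{lem:uniform} holds, and that every row and column of $E$ with index outside $\Gamma$ has $\ell^1$-norm at most $10D$.
Then $\norm{E_\Gamma}\le2400\sqrt D$.
\end{lemma}

\begin{proof}
Let $u,v$ be nonnegative vectors that vanish on $\Gamma$ and have Euclidean norm at most one.
By splitting general vectors into positive and negative parts, it suffices to show that $|u^\tr Ev|\le600\sqrt D$.
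Applying \eqref{eq:identity} to each product $u_xv_y$ gives
\begin{equation}\label{eq:layers}
 u^\tr Ev=\int_0^\infty(u-\theta)_+^\tr E\,\one_{\{v>\theta\}}\,d\theta+\int_0^\infty(v-\theta)_+^\tr E^\tr\one_{\{u>\theta\}}\,d\theta,
\end{equation}
where operations on vectors are coordinatewise.
The hypotheses are symmetric in $E$ and $E^\tr$, so we only treat the first integral.

Let $S_\theta=\{x:\max(u_x,v_x)>\theta\}$, and write
\[
 (u-\theta)_+=\min\{(u-\theta)_+,\theta\sqrt D\}+(u-\theta-\theta\sqrt D)_+.
\]
The first vector on the right is supported on $S_\theta$, has entries at most $\theta\sqrt D$, and has Euclidean norm at most one.
We apply \eqref{eq:uniform} to it, with $T=\{v>\theta\}\subseteq S_\theta$.
The second vector vanishes on $\Gamma$, so the bound on the rows applies to it.
Together,
\[
 \bigl|(u-\theta)_+^\tr E\,\one_{\{v>\theta\}}\bigr|
 \le48\sqrt D\,\bigl(\theta|S_\theta|+n^{-1/4}|S_\theta|^{3/4}\bigr)+10D\sum_x(u_x-\theta\sqrt D)_+.
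\]
We have $\sum_x\max(u_x,v_x)^2\le2$, and hence $|S_\theta|\le\min(n,2/\theta^2)$.
Therefore
\begin{align*}
 \int_0^\infty\theta|S_\theta|\,d\theta&=\frac12\sum_x\max(u_x,v_x)^2\le1,\\
 \int_0^\infty|S_\theta|^{3/4}\,d\theta&\le\int_0^\infty\min(n,2/\theta^2)^{3/4}\,d\theta=3\sqrt2\,n^{1/4},\\
 \int_0^\infty\sum_x(u_x-\theta\sqrt D)_+\,d\theta&=\frac{\norm{u}_2^2}{2\sqrt D}\le\frac1{2\sqrt D}.
\end{align*}
Each integral in \eqref{eq:layers} is thus at most $\bigl(48(1+3\sqrt2)+5\bigr)\sqrt D\le300\sqrt D$ in absolute value.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:norm}}

Every row and column sum of $M$ is at most $D$.
Apply Lemma~\ref{lem:tail} to the indicator of column $y$, with $\nu=D$, $\lambda=1$ and $a=7D$:
\[
 \Prob\Bigl[\sum_x\hat N_{x,y}>8D\Bigr]\le e^{(e-7)D/2}\le e^{-2d}.
\]
By Markov's inequality, with probability at least $1-e^{-d}$ at most $ne^{-d}$ columns have sum above $8D$.
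Their number is an integer, so it is at most $|\Gamma|$, and they all belong to $\Gamma$.
The trajectory leaves a state at most once more than it enters it, so the row sums outside $\Gamma$ are then at most $8D+1\le9D$.
Thus every row and column of $E$ outside $\Gamma$ has $\ell^1$-norm at most $10D$.

Lemmas~\ref{lem:uniform} and~\ref{lem:integrate} now give $\norm{E_\Gamma}\le2400\kappa\sqrt d$ with probability at least $1-2/n-e^{-d}$.
Finally, $\hat N_\Gamma-M=E_\Gamma+(M_\Gamma-M)$, and
\[
 \norm{M_\Gamma-M}\le\norm{M_\Gamma-M}_{\mathrm F}\le\sqrt{2n|\Gamma|}\,\frac Dn\le\sqrt2\,\kappa^2de^{-d/2}\le2\kappa^2.
\]
Since $\kappa,d\ge1$, this proves the theorem conditionally on every $Y$, and hence unconditionally.\qed

\subsubsection{Proof of Proposition~\ref{prop:rank}}

The nonzero singular values of $M/d$ are those of $W(L/\ell)W$, where $W=\diag(\sqrt{n/|\cV_k|})$ converges to an invertible matrix.
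By \eqref{eq:lln}, this product is within $O_{\Prob}(\ell^{-1/2})$ of $W\diag(\pi)pW$.
The latter matrix and its limit both have rank $r_0=\rank(p)$.
Hence $s_{r_0}(M)/d$ converges in probability to a positive constant, while $s_{r_0+1}(M)=O_{\Prob}(d/\sqrt\ell)=O_{\Prob}(\sqrt d)$.
By Theorem~\ref{thm:norm} and Weyl's inequality, $s_{r_0+1}(\hat N_\Gamma)<\gamma<s_{r_0}(\hat N_\Gamma)$ with high probability.\qed

\subsection{Analyzing Steps 2 and 3}

\subsubsection{The geometry of the embedding}

\begin{lemma}\label{lem:embedding}
Under the hypotheses of Theorem~\ref{thm:main}, there are constants $c,C>0$ such that, with high probability, some points $\mu_1,\dots,\mu_K\in\R^{2r}$ satisfy
\begin{equation}\label{eq:geometry}
 \sum_{x\in[n]}\norm{\hat X_{x,\cdot}-\mu_{\sigma(x)}}_2^2\le Cd
 \qquad\text{and}\qquad
 \norm{\mu_i-\mu_j}_2\ge\Delta:=\frac{cd}{\sqrt n}\quad(i\ne j).
\end{equation}
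\end{lemma}

\begin{proof}
Let $\varepsilon=\norm{\hat N_\Gamma-M}$.
We work on the event of Theorem~\ref{thm:norm}, where $\varepsilon=O(\sqrt d)$.
For large $n$ we have $s_{K+1}(\hat N_\Gamma)\le\varepsilon<\gamma$, so $r\le K$.
The rows of $[MV,M^\tr U]$ are constant on each cluster; let $\mu_k$ be their value on $\cV_k$.
By \eqref{eq:embedding}, the sum in \eqref{eq:geometry} equals
\[
 \norm{(\hat N_\Gamma-M)V}_{\mathrm F}^2+\norm{(\hat N_\Gamma-M)^\tr U}_{\mathrm F}^2\le2K\varepsilon^2=O(d).
\]

Next fix $i\ne j$ and put $g=\one_{\cV_i}/|\cV_i|-\one_{\cV_j}/|\cV_j|$.
Then $\mu_i-\mu_j=g^\tr[MV,M^\tr U]$ and $\norm{g}_2^2\le2\kappa/n$.
The discarded singular values of $\hat N_\Gamma$ are at most $\gamma$, so $M-MVV^\tr$ and $M^\tr-M^\tr UU^\tr$ have norm at most $\gamma+\varepsilon=o(d)$.
By Pythagoras' theorem,
\begin{equation}\label{eq:pythagoras}
 \norm{\mu_i-\mu_j}_2^2\ge\norm{g^\tr[M,M^\tr]}_2^2-\frac{4\kappa(\gamma+\varepsilon)^2}{n}
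 =\norm{g^\tr[M,M^\tr]}_2^2-o(d^2/n).
\end{equation}
Let $q_{k,l}=\pi_kp_{k,l}/(\alpha_k\alpha_l)$.
By \eqref{eq:M} and \eqref{eq:lln}, the value of $M$ on the block $\cV_k\times\cV_l$ is $(d/n)(q_{k,l}+o_{\Prob}(1))$.
Consequently,
\[
 \norm{g^\tr[M,M^\tr]}_2^2=\frac{d^2}n\bigl(\delta_{i,j}+o_{\Prob}(1)\bigr),
 \qquad
 \delta_{i,j}=\sum_k\alpha_k\bigl((q_{i,k}-q_{j,k})^2+(q_{k,i}-q_{k,j})^2\bigr).
\]
In view of \eqref{eq:pythagoras}, it remains to check that $\delta_{i,j}>0$.

Suppose instead that $q_{i,k}=q_{j,k}$ and $q_{k,i}=q_{k,j}$ for all $k$.
Multiplying the first equality by $\alpha_k$ and summing over $k$ gives $\pi_i/\alpha_i=\pi_j/\alpha_j$, and then $p_{i,k}=p_{j,k}$.
The second equality gives $p_{k,i}\alpha_j=p_{k,j}\alpha_i$.
Every term of \eqref{eq:I} for the pair $(i,j)$ then vanishes, contradicting $I(\alpha,p)>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:greedy}

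Suppose that \eqref{eq:geometry} holds.
Define the cores
\[
 \cC_k=\{x\in\cV_k:\norm{\hat X_{x,\cdot}-\mu_k}_2\le h/2\},
\]
and let $b$ be the number of states that belong to no core.
Then $b\le4Cd/h^2$ and $|\cC_k|\ge|\cV_k|-b$.
For large $n$, \eqref{eq:thresholds} therefore gives
\[
 2b<\rho\le\min_k|\cC_k|\qquad\text{and}\qquad 6h<\Delta.
\]
Each core lies in the neighborhood of any of its members.
No neighborhood meets two cores $\cC_i$ and $\cC_j$, since that would give $\norm{\mu_i-\mu_j}_2\le3h$.

Call a core \emph{touched} once it meets the neighborhood selected in an accepted round.
We claim, for $k=0,\dots,K$:
\begin{quote}
The first $k$ rounds are accepted.
After them exactly $k$ cores are touched, and each touched core has at most $b$ uncovered states.
\end{quote}
This is trivial for $k=0$.
Suppose that it holds for $k$.
Then a neighborhood that meets no untouched core contains at most $2b<\rho$ uncovered states: at most $b$ outside the cores, and at most $b$ in the one core that it may meet.

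If $k<K$, there is an untouched core.
By the greedy choice, $|\hat\cV_{k+1}|\ge|\cC|\ge\rho$ for every untouched core $\cC$.
So round $k+1$ is accepted, and its neighborhood meets some untouched core $\cC$ and no other core.
At most $b$ states of $\hat\cV_{k+1}$ lie outside $\cC$, so at least $|\cC|-b$ states of $\cC$ become covered.
This proves the claim for $k+1$.

If $k=K$, no core is untouched, so every neighborhood contains fewer than $\rho$ uncovered states.
The algorithm stops and returns $\hat K=K$.\qed

\subsubsection{Proof of Theorem~\ref{thm:error}}

Continue on the same event, and relabel the clusters so that $\cN_{z_k}$ meets $\cC_k$.
Then $\norm{\hat X_{z_k,\cdot}-\mu_k}_2\le3h/2<\Delta/4$.
Let $x\in\cV_k$ satisfy $\norm{\hat X_{x,\cdot}-\mu_k}_2\le\Delta/4$.
In the embedding, $x$ is at distance less than $\Delta/2$ from $z_k$, and at distance more than $\Delta/2>h$ from every other $z_l$.
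Hence $x$ is placed in $\hat\cV_k$, either in Step 2 or in Step 3.
By \eqref{eq:geometry}, this applies to all but $16Cd/\Delta^2=O(n/d)$ states, which is a fraction $O(n/\ell)$.\qed

\end{document}
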